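# The Implicit Bias of Logistic SGD in Online Strategic Classification above the Truthfulness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear classification of agents who can replace their true features $A$ by a report $x$ at cost $c\|x-A\|$. Existing bounds on the number of manipulations use algorithms built around a known cost, and require a margin $d_*>2/c$. We show that ordinary training deters manipulation at half this margin. Suppose that agents are i.i.d. and bounded, that $d_*>1/c$, and that either the norm is strictly convex or the features have a density. Run stochastic gradient descent on the logistic loss of the manipulated reports, with any constant step size and any initial point. We prove that it converges in direction, almost surely, to the hard-margin support vector machine of the true features, constrained so that no agent strictly gains by manipulating. The algorithm knows neither $c$ nor the norm. It incurs $O(\log T)$ mistakes and manipulations in $T$ rounds, with a coefficient given by the shadow price of the incentive constraint. For strictly convex norms and arbitrary bounded sequences with $d_*>1/c$, we also show that the classical perceptron incurs finitely many mistakes and manipulations once its intercept step is large enough. The threshold is sharp: for i.i.d. agents with $d_*<1/c$, every learner using linear classifiers incurs linearly many.

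## 1 Introduction

A lender who publishes an approval rule changes the applications it receives. Applicants just short of the rule adjust their features until they meet it, and their records become the training data for the next rule. *Online strategic classification* models this loop. In each round the learner announces a classifier and an agent reports possibly manipulated features. The learner then sees the agent's true label, but not the true features.

The usual approach is to redesign the learning algorithm. One models the cost of manipulation, moves the decision boundary by the distance an agent is willing to travel, and replaces suspicious reports by corrected ones. Shen et al. (2024) showed that this approach can deliver few mistakes, few manipulations, and recovery of the maximum margin classifier together. Their central observation is that a large margin makes agents truthful.

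Gradient descent on the logistic loss is known to seek a large margin on its own. This raises the question of whether a learner who ignores manipulation entirely will learn to deter it. There are reasons for doubt. The reports depend discontinuously on the classifier, reports from different rounds need not be separable, and the ordinary maximum margin classifier may itself invite manipulation. Nevertheless, for i.i.d. agents with a common cost, and under a mild regularity condition, the answer is yes whenever some linear classifier is correct and truthful with positive slack. The manipulations themselves enforce the missing incentive constraint, and their number acts as its Lagrange multiplier.

### 1.1 Literature

Hardt et al. (2016) formulated strategic classification as a Stackelberg game. Online versions include Dong et al. (2018) and Chen et al. (2020) for continuous features, and Ahmadi et al. (2023) and Hutton et al. (2026) for manipulation graphs. In the offline setting, Zhang and Conitzer (2021), Lechner and Urner (2022) and Levanon and Rosenfeld (2022) build incentives explicitly into the hypothesis class or the loss.

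Our model follows Ahmadi et al. (2021) and Shen et al. (2024). Ahmadi et al. show that the perceptron can cycle under manipulation. They repair it for $\ell_2$ and weighted $\ell_1$ costs, and they also search for an unknown cost parameter. Shen et al. show that this strategic perceptron can be manipulated infinitely often. Their strategic max-margin algorithm assumes a known cost whose norm and dual norm are strictly convex. It makes finitely many mistakes for every $d_*>0$. When $d_*>2/c$, it also incurs finitely many manipulations and converges on i.i.d. data.

Learners that ignore the agents' reaction are studied in performative prediction. The basic convergence results assume a strongly convex loss and a data distribution with a small Lipschitz dependence on the model (Perdomo et al., 2020; Mendler-Dünner et al., 2020). Neither assumption is available here, and Jagadeesan et al. (2021) show that exact best responses can destabilize retraining. Farina and Perdomo (2026) remove the continuity assumption and prove that the uniform mixture of the iterates of a no-regret algorithm is approximately stable. That guarantee does not identify a limit of the iterates or bound manipulations.

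Convergence of logistic gradient descent to the maximum margin direction is due to Soudry et al. (2018) and Ji and Telgarsky (2019). Nacson et al. (2019) treat stochastic gradients, and Wu et al. (2023) treat large step sizes. Li et al. (2020) identify the limit of adversarial training, where the learner itself generates perturbations from a known set. We know of no earlier result identifying the implicit bias when the data are best responses to the iterates.

Our proofs borrow several ideas:

- the counting argument of Novikoff (1962);
- comparators of logarithmic size (Ji and Telgarsky, 2019), enlarged to absorb a large step size (Wu et al., 2024);
- alignment of a comparator with the manipulation direction (Ahmadi et al., 2021; Shen et al., 2024);
- the Moreau envelope as a Lyapunov function (Davis and Drusvyatskiy, 2019).

Identity (9) below is an exact instance of the envelope theorem (see Milgrom and Segal, 2002).

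### 1.2 Outline and contributions

Section 2 describes the model and the incentive-constrained support vector machine (SVM). Section 3 recalls the two algorithms, both of which are standard. Section 4 proves the following results. We state them here for a common $c$. Theorems 1–3 also allow each agent a private $c$, with the smallest value in the margin condition.

- **Margin (Theorem 1).** Let agents be i.i.d. with compact support and $d_*>1/c$. Let the norm be strictly convex, or let the features have a density. Then the iterates of logistic SGD, divided by $\log t$, converge almost surely to the incentive-constrained SVM.
- **Mistakes and manipulations (Theorem 2).** Under the same assumptions, positive agents are eventually all accepted without manipulating. The total number of mistakes and manipulations is finite if the ordinary SVM strictly deters manipulation, and is $\Theta(\log T)$ if it violates the incentive constraint. When that constraint has a unique shadow price $\lambda$, the number is $(2\lambda/\eta+o(1))\log T$, where $\eta$ is the step size.
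- **Arbitrary sequences (Theorem 3).** Let the norm be strictly convex, the features bounded and $d_*>1/c$. If the intercept step exceeds an explicit instance-dependent level, the classical perceptron has a finite bound on mistakes and manipulations, and logistic SGD has a logarithmic bound. For Euclidean costs these bounds are dimension-free.
- **Sharpness (Proposition 2).** For i.i.d. agents with a common $c$ and $d_*<1/c$, every learner using linear classifiers incurs linearly many mistakes or manipulations. Logistic SGD makes linearly many mistakes.

Theorems 1 and 2 are asymptotic and do not bound the length of the initial transient. Below the threshold, cost-aware algorithms keep a real advantage, since they still make finitely many mistakes on separable data.

### 1.3 Notation

We write $|x|$ for the Euclidean norm, $\|x\|$ for the cost norm, and $\|y\|_*$ for its dual. For $x\in\mathbb R^d$, let $\bar x=(x,1)$. For real $x$, let $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. We set $\operatorname{sign}(0)=+1$. In proofs, $C$ and $a$ denote large and small positive constants that may change between occurrences.

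## 2 Problem Setting

### 2.1 Agents and their responses

A classifier $\theta=(y,b)\in\mathbb R^d\times\mathbb R$ predicts $\operatorname{sign}(\theta^\top\bar x)$. An agent with features $A$ and label $\ell\in\{\pm1\}$ reports a maximizer of $\operatorname{sign}(\theta^\top\bar x)-c\|x-A\|$. The agent is therefore willing to move a distance $\alpha=2/c$. We call $\omega=(A,\ell,\alpha)$ the agent's *type*, and allow $\alpha=0$ for agents who never manipulate.

**Assumption 1 (Types).** All types lie in a compact set $\Omega$ that contains a positive type and a negative type with $\alpha>0$. All agents share the norm $\|\cdot\|$ and a measurable selection $v(y)\in\arg\max_{\|w\|\le1}y^\top w$, with $v(0)=0$.

The learner is not given $\Omega$, the norm or $v$. For $y\ne0$, let $s=\theta^\top\bar A/\|y\|_*$ be the signed distance from $A$ to the boundary. As in Shen et al. (2024), indifferent agents manipulate, so the report is

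$$
r=\begin{cases}A-s\,v(y),&\text{if }y\neq0\text{ and }-\alpha\le s<0,\\ A,&\text{otherwise.}\end{cases}\tag{1}
$$

A round is a *mistake* if $\operatorname{sign}(\theta^\top\bar r)\ne\ell$, a *manipulation* if $r\neq A$, and an *error* if it is either. Let $M_T$ be the number of errors in rounds $1,\dots,T$.

Let $\bar\alpha=\max_\Omega\alpha$. Fix $D$ such that $|(A+w,1)|\le D$ whenever $\omega\in\Omega$ and $\|w\|\le\alpha$.

### 2.2 Margins and deterrence

The margin of the true features, measured in the cost norm, is

$$
d_*=\max_{\|y\|_*=1,\;b\in\mathbb R}\ \min_{\omega\in\Omega}\ \ell\,(y^\top A+b).
$$

Let $(y_*,b_*)$ be a maximizer.

**Assumption 2 (Margin).** $\gamma:=d_*-\bar\alpha/2>0$.

For a common $c$, this is the condition $d_*>1/c$. Define the *slack* of a type by

$$
\mu_\omega(\theta)=\begin{cases}\theta^\top\bar A,&\ell=+1,\\ -\theta^\top\bar A-\alpha\|y\|_*,&\ell=-1.\end{cases}
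$$

Let $\mu^+$, $\mu^-$ and $\mu$ be its minima over positive, negative and all types. All these functions are concave, positively homogeneous and $D$-Lipschitz. In particular, they are superadditive.

We call $\mathcal C=\{\theta:\mu(\theta)\ge0\}$ the *truthful cone*. For $\theta\in\mathcal C$, positive agents are accepted as they are, and no agent strictly gains by manipulating. Assumption 2 gives

$$
\mu\big((y_*,\,b_*-\bar\alpha/2)\big)\ge\gamma>0.\tag{2}
$$

### 2.3 The incentive-constrained SVM

For $\xi\in\mathbb R$, consider the convex program

$$
V(\xi)=\min_\theta\Big\{\tfrac12|\theta|^2\ :\ \ell\,\theta^\top\bar A\ge1\ \text{ for all }\omega\in\Omega,\quad \mu^-(\theta)\ge\xi\Big\}.\tag{3}
$$

By (2) it is feasible, so it has a unique solution $\theta^\xi$. The function $V$ is finite, convex and nondecreasing.

**Definition 1.** The *incentive-constrained SVM* $\hat\theta=(\hat y,\hat b)$ is the solution of (3) for $\xi=0$. The elements of $\partial V(0)$ are the *shadow prices* of the incentive constraint. The *ordinary SVM* $\theta^{\rm svm}$ solves (3) without the constraint on $\mu^-$.

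Theorems 1 and 2 use two further assumptions.

**Assumption 3 (Sampling).** Types are i.i.d. from a distribution with support $\Omega$.

**Assumption 4 (Regularity).** At least one of the following holds:

- (a) the norm $\|\cdot\|$ is strictly convex;
- (b) conditionally on $(\ell,\alpha)$, the vector $A$ has a Lebesgue density.

Case (a) permits finite data sets. Case (b) permits every norm, including $\ell_1$ and $\ell_\infty$.

## 3 Algorithms

In round $t$, write $z_t=\ell_t\bar r_t$, and let $m_t=\theta_t^\top z_t$ be the observed margin. Given a step size $\eta>0$ and an intercept rate $\beta>0$, both algorithms update by

$$
y_{t+1}=y_t+\eta g_t\ell_tr_t,\qquad b_{t+1}=b_t+\beta\eta g_t\ell_t.\tag{4}
$$

**Algorithm 1 (Logistic SGD).** Use (4) with $g_t=1/(1+e^{m_t})$.

**Algorithm 2 (Perceptron).** Use (4) with $g_t=1$ if $m_t\le0$, and $g_t=0$ otherwise.

Neither algorithm shifts the boundary or corrects a report. Except in Remark 1 and Section 4.4, we consider Algorithm 1 with $\beta=1$. Then $\theta_{t+1}=\theta_t+\eta g_tz_t$ is the usual gradient step on $\log(1+e^{-\theta^\top z_t})$. Under Assumption 3, the iterates form a Markov chain.

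## 4 Performance Guarantees

### 4.1 Preliminaries

**Lemma 1.** *Suppose Assumption 1 holds. Let type $\omega$ respond to $\theta$, and put $z=\ell\bar r$ and $m=\theta^\top z$.*

1. *The round is an error if $\mu_\omega(\theta)<0$, and is not an error if $\mu_\omega(\theta)>0$. Errors have $m\le0$ and manipulations have $m=0$. Hence $m\le(\ell\,\theta^\top\bar A)_+$.*
2. *For every $\theta'=(y',b')$, we have $\theta'^\top z\ge\mu_\omega(\theta')$ unless the agent is positive and manipulates. In that case $\theta'^\top z=\mu_\omega(\theta')+|s|\,y'^\top v(y)$.*
3. *The inequality $\ell(y_*^\top r+b_*-o)\ge\gamma$ holds for $o=\frac{\bar\alpha}2y_*^\top v(y)$ and for $o=-\ell\bar\alpha/2$. If $r=A$, it holds whenever $|o|\le\bar\alpha/2$.*

*Proof of Lemma 1.* Parts 1 and 2 follow from (1) and $\|r-A\|\le\alpha$. For part 3, write $r=A+h\,v(y)$ with $0\le h\le\bar\alpha$. The left side is at least $d_*+\ell(h\,y_*^\top v(y)-o)$. Since $|y_*^\top v(y)|\le1$, the second term is at least $-\bar\alpha/2$ in each case. ∎

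By part 3, the responses to any one classifier are separated by $y_*$. The separating offset depends on that classifier, so no fixed comparator need work in all rounds. This is the main obstacle in the analysis.

**Lemma 2.** *Suppose Assumptions 1 and 3 hold. For each $\epsilon>0$ there is $\pi(\epsilon)>0$ with the following property. For every $\omega\in\Omega$, with probability at least $\pi(\epsilon)$ a fresh type $\omega'$ has the same label as $\omega$ and satisfies, for all $\theta$,*

$$
|\theta^\top(\bar A-\bar A')|\le\epsilon|\theta|,\qquad|\mu_\omega(\theta)-\mu_{\omega'}(\theta)|\le\epsilon|\theta|.
$$

*In particular, if $\mu(\theta)<-\epsilon|\theta|$, a round played with $\theta$ is an error with probability at least $\pi(\epsilon)$.*

*Proof of Lemma 2.* For equal labels, both differences are at most $C|\theta|(|A-A'|+|\alpha-\alpha'|)$. Cover $\Omega$ by finitely many sufficiently small balls centered in $\Omega$, and take the least of their probabilities. The last claim follows from Lemma 1(1). ∎

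Write $R_t=|\theta_t|$ and $\Lambda_t=\sum_{\tau<t}\eta g_\tau$. The weight $g=1/(1+e^m)$ satisfies

$$
\tfrac12e^{-m_+}\le g\le e^{-m},\qquad g\,(m-x)\le e^{-x}\quad\text{for all }x\in\mathbb R.\tag{5}
$$

Expanding a square and using $g_t^2\le g_t$ gives, for every $\theta'$,

$$
|\theta_{t+1}-\theta'|^2\le|\theta_t-\theta'|^2+2\eta g_t\big(m_t-\theta'^\top z_t+\eta D^2/2\big).\tag{6}
$$

With $\theta'=0$, these inequalities give

$$
R_t^2\le R_1^2+(2\eta+\eta^2D^2)\,t.\tag{7}
$$

Finally, define neighborhoods of the truthful cone by $\mathcal C_\epsilon=\{\theta\ne0:\mu(\theta)\ge-\epsilon|\theta|\}$.

**Lemma 3.** *Under Assumptions 1 and 2, there are a vector $u$ with $\mu(u)=1$ and constants $\kappa,\epsilon_0>0$ with the following property. If $\theta\in\mathcal C_\epsilon$ and $\epsilon\le\epsilon_0$, then*

- *$u^\top\theta\ge\kappa|\theta|$ and $\|y\|_*\ge\kappa|\theta|$;*
- *positive agents move a distance at most $\epsilon/\kappa$;*
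- *every response to $\theta$ satisfies $u^\top z\ge1/2$.*

*Proof of Lemma 3.* Both labels occur, so $\theta\in\mathcal C$ and $y=0$ imply $b=0$. If $\pm\theta\in\mathcal C$, a negative type with $\alpha>0$ gives $-2\alpha\|y\|_*\ge0$, and so $\theta=0$. Thus $\mathcal C$ is a pointed closed convex cone. By (2), its interior is the nonempty set $\{\mu>0\}$.

The interiors of $\mathcal C$ and its dual cone $\mathcal C^*$ meet. Otherwise some $w\ne0$ would be nonnegative on $\mathcal C$ and nonpositive on $\mathcal C^*$, giving $w\in\mathcal C^*$ and $|w|^2\le0$. Choose $u$ in both interiors, scaled so that $\mu(u)=1$.

Both $u^\top\theta$ and $\|y\|_*$ are positive on the unit vectors of $\mathcal C$, so compactness gives the first claim. The second follows from $s\ge\mu(\theta)/\|y\|_*$ for positive agents. The third follows from Lemma 1(2) after decreasing $\epsilon_0$. ∎

### 4.2 Reaching the truthful cone

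In this section Assumptions 1–4 are in force. We prove three facts. A large iterate near $\mathcal C$ is likely to be trapped there (Lemma 5). Such an iterate can be reached from any bounded set (Lemma 6). The chain cannot stay both large and away from $\mathcal C$ (Lemma 7).

**Lemma 4.** *Let $C_0=6D|u|$. There is $\epsilon_1\in(0,\epsilon_0/C_0]$ such that the following holds for all $0<\epsilon'\le\epsilon\le\epsilon_1$. If $\theta_1\in\mathcal C_\epsilon$ and $R=R_1$ is sufficiently large, then the next $n=\lceil R^2\rceil$ iterates all lie in $\mathcal C_{C_0\epsilon}$. With probability at least $1-e^{-aR^2}$, one of them lies in $\mathcal C_{\epsilon'}$. The constant $a$ and the required size of $R$ may depend on $\epsilon$ and $\epsilon'$.*

*Proof of Lemma 4.* Let $\theta'=\theta_1+2\epsilon Ru$, so that $\mu(\theta')\ge\epsilon R$. We show by induction that $|\theta_t-\theta'|\le3\epsilon|u|R$ for $t\le n+1$.

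Suppose this holds up to time $t$. If $\epsilon_1$ is small, then $R_t\ge R/2$. Also $\mu(\theta_t)\ge-3D\epsilon|u|R$, so $\theta_t\in\mathcal C_{C_0\epsilon}$. For small $\epsilon_1$, Lemma 3 gives

$$
y'^\top v(y_t)\ge\|y_t\|_*-\|y'-y_t\|_*\ge\kappa R/2-C\epsilon R\ge0.
$$

Hence $\theta'^\top z_t\ge\epsilon R$ by Lemma 1(2).

Once $\epsilon R\ge\eta D^2$, (6) shows that the squared distance to $\theta'$ grows by at most $2\eta g_t(m_t-\epsilon R/2)$. By (5), this is at most $2\eta e^{-\epsilon R/2}$. Since $ne^{-\epsilon R/2}\to0$ as $R\to\infty$, the induction continues.

In an error round the same increment is at most $-\eta\epsilon R/2$. So the number $Y$ of errors in rounds $2,\dots,n$ is always at most $CR$. Let $F$ be the event that $\theta_2,\dots,\theta_n\notin\mathcal C_{\epsilon'}$. Lemma 2 and successive conditioning give

$$
\mathbb E[2^{-Y}\mathbf 1_F]\le(1-\pi(\epsilon')/2)^{n-1}.
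$$

Therefore $\mathbb P(F)\le2^{CR}(1-\pi(\epsilon')/2)^{n-1}\le e^{-aR^2}$. ∎

Define the event

$$
\mathcal E=\Big\{R_t\to\infty\ \text{ and }\ \liminf_{t\to\infty}\mu(\theta_t)/R_t\ge0\Big\}.
$$

**Lemma 5.** *There is $R_{\rm trap}$ such that $\mathbb P(\mathcal E)\ge1/2$ whenever $\theta_1\in\mathcal C_{\epsilon_1}$ and $R_1\ge R_{\rm trap}$.*

*Proof of Lemma 5.* Put $X_t=DR_1+D^2\Lambda_t$, so that $X_t\ge|m_t|$. By (5),

$$
e^{X_{t+1}}-e^{X_t}\ge e^{X_t}\eta D^2g_t\ge\eta D^2/2,
$$

and hence $X_t\ge a\log t$. As long as the iterates stay in $\mathcal C_{\epsilon_0}$, Lemma 3 gives $|u|R_t\ge u^\top\theta_t\ge\kappa R_1+\Lambda_t/2$. During this time, therefore,

$$
R_t\ge\kappa'(R_1+\log t)\tag{8}
$$

for a constant $\kappa'>0$.

Call $t$ *$(\epsilon,\epsilon')$-bad* if $\theta_t\in\mathcal C_\epsilon$, (8) holds, and none of the next $\lceil R_t^2\rceil$ iterates lies in $\mathcal C_{\epsilon'}$. By Lemma 4, this has probability at most $\exp(-a(R_1+\log t)^2)$ once $R_1+\log t$ is large. These bounds are summable, so each pair $(\epsilon,\epsilon')$ almost surely has finitely many bad times. Moreover, for large $R_1$, with probability at least $1/2$ there is no $(\epsilon_1,\epsilon_1)$-bad time.

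On that event, apply Lemma 4 at successive visits to $\mathcal C_{\epsilon_1}$. By induction, the chain never leaves $\mathcal C_{\epsilon_0}$, always satisfies (8), and visits $\mathcal C_{\epsilon_1}$ infinitely often.

Now fix $\epsilon=\epsilon_1/k$ with $k\in\mathbb N$. There are finitely many $(\epsilon_1,\epsilon)$-bad times, so the chain visits $\mathcal C_\epsilon$ infinitely often. There are finitely many $(\epsilon,\epsilon)$-bad times, so it eventually stays in $\mathcal C_{C_0\epsilon}$. This holds for every $k$, and so $\mathcal E$ occurs. ∎

**Lemma 6.** *Let $k=1+2\eta D^2$. For all $B>0$ and $H\ge kD$, there are $n_0$ and $p>0$ such that, whenever $R_1\le B$, each of the following events has probability at least $p$:*

1. *some $t\le n_0$ has $\mu^+(\theta_t)\ge H$;*
2. *some $t\le n_0$ has $\mu^+(\theta_t)\ge H$ and $\mu^-(\theta_t)\ge-1$.*

*Part 1 needs only Assumptions 1 and 3.*

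*Proof of Lemma 6.* When $\mu^+(\theta)<H$, call an agent *helpful* if it is positive and $\theta^\top\bar A\le H+1$. When $\mu^+(\theta)\ge H$ and $\mu^-(\theta)<-1$, call an agent helpful if it is negative and $\mu_\omega(\theta)<0$.

A helpful agent has $m\le H+1$, so $g\ge g_0:=\frac12e^{-H-1}$. By (7) and Lemma 2, over any fixed horizon the probability of a helpful agent is bounded below until the target is reached. It thus suffices to bound the length of a sequence of helpful agents.

Until $\mu^+\ge H$ first holds, $b_t$ grows by at least $\eta g_0$ per round. By (7), this phase has bounded length. This proves part 1.

We claim that no positive agent manipulates after this phase. Each later run of positive agents follows a negative agent, so it starts at a point $\theta$ with $\mu^+(\theta)\ge H-\eta D^2$. Set $\theta'=\theta+(0,k)$, so that $\mu^+(\theta')\ge H+1+\eta D^2$. If $|\theta_t-\theta'|\le k$ during the run, then $\mu^+(\theta_t)\ge H-kD\ge0$, and the agent is truthful. Then (6) gives $|\theta_{t+1}-\theta'|\le k$. The claim follows by induction.

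By Lemma 1(2), all later reports satisfy $u^\top z_t\ge1$. Thus $u^\top\theta_t$ grows by at least $\eta g_0$ per round, and (7) again bounds the length. ∎

It remains to exclude cycles at large norm. We use the fact that a manipulated report is, up to a common factor, a gradient of the agent's distance to the boundary.

Let $\theta=(y,b)$ and $\theta'=(y',b')$ have $y,y'\neq0$, and let $s,s'$ be the signed distances of $A$. Let $v\in\partial\|y\|_*$ and $\zeta=\|y'\|_*-v^\top y'\ge0$. Since $\theta^\top(A-sv,1)=0$,

$$
\|y'\|_*\,(s'-s)=(\theta'-\theta)^\top(A-sv,1)-s\zeta.\tag{9}
$$

For a manipulating agent, $(A-sv,1)$ is exactly $\bar r$. This suggests that the algorithm descends the expectation of the convex function

$$
f_\omega(s)=\tfrac12(\ell s)_-+\tfrac12\big(\ell(s+\alpha)\big)_-.
$$

The next proof shows that it does so unless many agents are misclassified by a wide margin. In that case the norm of the iterate decreases instead.

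**Lemma 7.** *For every $\epsilon>0$ there is $R_{\rm rec}$ such that, from any initial point, the chain almost surely visits $\mathcal C_\epsilon\cup\{|\theta|\le R_{\rm rec}\}$ infinitely often.*

*Proof of Lemma 7.* Let the current iterate be $R\vartheta$, where $\vartheta=(y,b)\notin\mathcal C_\epsilon$ is a unit vector and $R$ is large. Let $R_+\vartheta_+$ be the next iterate, with $|\vartheta_+|=1$. Expectations are over one fresh agent. Put

$$
N=\|y\|_*,\qquad v=v(Ry),\qquad G=\mathbb E[gz],\qquad\Delta=\mathbb E[(\vartheta^\top z)_-].
$$

We will choose $\delta$ small, then $\rho$ small, then $K$ large, and finally $R$ large. The constants $a$ and $C$ do not depend on these four choices or on $\vartheta$.

*Step 1: radial motion and setup.* We have $gm\le1-m_-/2$ and $g|m|\le1+m_-$. Hence

$$
\mathbb E\log R_+-\log R\le-\frac{\eta\Delta}{2R}+\frac C{R^2},\qquad\mathbb E\big[g\,|\vartheta^\top z|\big]\le\Delta+\frac1R.\tag{10}
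$$

Also $\vartheta_+-\vartheta=\frac{\eta g}R\big(z-(\vartheta^\top z)\vartheta\big)+O(R^{-2})$, so

$$
|\vartheta_+-\vartheta|\le\frac CR,\qquad\mathbb E[\vartheta_+-\vartheta]=\frac\eta R\big(G+O(\Delta+1/R)\big).\tag{11}
$$

If $N$ is sufficiently small, then $|b|$ is close to $1$, nobody manipulates, and one whole class has $\vartheta^\top z\le-1/2$. So there is $\kappa_1>0$ such that $\Delta\le\kappa_1$ implies $N\ge2\kappa_1$. On the Euclidean ball of radius $2$, define

$$
W(\vartheta)=\mathbb E f_\omega\!\left(\frac{\vartheta^\top\bar A}{\max\{\|y\|_*,\kappa_1\}}\right),\qquad W_\rho(\vartheta)=\min_{|\vartheta'|\le2}\Big\{W(\vartheta')+\frac{|\vartheta'-\vartheta|^2}{2\rho}\Big\}.
$$

Both functions are nonnegative and Lipschitz. Every minimizer satisfies $|\vartheta'-\vartheta|\le C\rho$, and $0\le W-W_\rho\le C\rho$.

In Steps 2–4, assume $\Delta\le\delta\le\kappa_1$. Primes refer to a point $\vartheta'$ close to $\vartheta$. The truncation at $\kappa_1$ is then inactive, $|s|\le C$, and $0\le\zeta\le C|\vartheta'-\vartheta|$. A truthful agent has $|s|=|\vartheta^\top z|/N$. So for every agent, (9) gives

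$$
\ell N'(s'-s)=z^\top(\vartheta'-\vartheta)-\ell s\zeta+O\big(|\vartheta^\top z|\,|\vartheta'-\vartheta|\big).\tag{12}
$$

*Step 2: $W$ has a descent direction.* For small $h>0$, take $y'=y+hy_*$ and $b'=b+hb_*-\frac{\bar\alpha}2(N'-N)$. Since $|N'-N|\le h$,

$$
\ell N'(s'-s)=h\ell(y_*^\top A+b_*)-\ell\big(s+\tfrac{\bar\alpha}2\big)(N'-N)\ge h\big(d_*-|s+\tfrac{\bar\alpha}2|\big).
$$

This is at least $h\gamma/2$ when $s\in I:=[-\bar\alpha-\gamma/2,\ \gamma/2]$. The function $f_\omega$ is nonincreasing in $\ell s$, and decreases at rate at least $1/2$ while it is positive.

If $s\notin I$, then either $f_\omega$ vanishes within distance $\gamma/2$ of $s$, or $\vartheta^\top z\le-\kappa_1\gamma$. The latter has probability at most $C\delta$. By Lemma 2, with probability at least $\pi(\epsilon/2)$ we have $\mu_\omega(\vartheta)<-\epsilon/2$, and then $f_\omega(s)\ge\epsilon/(4N)$.

It follows that $W(\vartheta')\le W(\vartheta)-(a-C\delta)h$ for all $h$ below a fixed constant. Also $|\vartheta'-\vartheta|\le Ch$. Taking $\delta$ small and $h$ a small multiple of $\rho$, we obtain

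$$
W(\vartheta)-W_\rho(\vartheta)\ge a\rho.\tag{13}
$$

*Step 3: drift of $W_\rho$.* Let $g^\infty$ equal $0$, $1/2$ or $1$ according as $m$ is positive, zero or negative. Away from the kinks $0$ and $-\alpha$, we have $f_\omega'(s)=-\ell g^\infty$. We claim that

$$
g\ell(s'-s)\ge f_\omega(s)-f_\omega(s')-\frac1{RN}.\tag{14}
$$

If $s\in[-\alpha,0]$, then $g=1/2$ and $-\ell g\in\partial f_\omega(s)$, which gives (14). Otherwise, let $s_0$ be the point of $[-\alpha,0]$ nearest to $s$. The weight $g$ lies between $1/2$ and $g^\infty$, so $-\ell g\in\partial f_\omega(s_0)$. The function $f_\omega$ has slope $-\ell g^\infty$ between $s$ and $s_0$. The subgradient inequality at $s_0$ therefore gives (14) with a last term of size

$$
|g-g^\infty|\,|s-s_0|\le\frac{e^{-|m|}\,|m|}{RN}\le\frac1{RN}.
$$

Let $\vartheta'$ attain $W_\rho(\vartheta)$. By (13), $W(\vartheta)-W(\vartheta')\ge a\rho$. Multiply (12) by $g$, take expectations, and use (10) and (14):

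$$
G^\top(\vartheta'-\vartheta)\ge a\rho+\zeta\,\mathbb E[g\ell s]-C\rho\delta-C/R.
$$

Using the same point $\vartheta'$ in the definition of $W_\rho(\vartheta_+)$ gives

$$
W_\rho(\vartheta_+)-W_\rho(\vartheta)\le-\frac{(\vartheta'-\vartheta)^\top(\vartheta_+-\vartheta)}\rho+\frac{|\vartheta_+-\vartheta|^2}{2\rho}.
$$

Together with (11), these inequalities show that

$$
\mathbb EW_\rho(\vartheta_+)-W_\rho(\vartheta)\le-a/R\qquad\text{provided that}\quad\zeta\,\mathbb E[g\ell s]\ge-C\rho\delta.\tag{15}
$$

Under Assumption 4(a), the dual norm is continuously differentiable away from zero. Then $\zeta=o(\rho)$ uniformly, so the proviso holds for small $\rho$. In this case set $U=W_\rho$ and go to Step 5.

*Step 4: arbitrary norms.* Suppose Assumption 4(b) holds, and let $S=\{|\vartheta|=1,\ N\ge2\kappa_1\}$. The probability that $s$ is within $h$ of a kink is upper semicontinuous in $\vartheta$ and decreases to zero as $h\downarrow0$. By Dini's theorem, this convergence is uniform on $S$. Consequently:

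- $\nu(\vartheta):=\mathbb E[g^\infty\ell s]$ is continuous on $S$;
- $\mathbb E|g-g^\infty|\to0$ uniformly on $S$ as $R\to\infty$;
- $W(\vartheta')-W(\vartheta)=-\mathbb E[g^\infty\ell(s'-s)]+o(|\vartheta'-\vartheta|)$ uniformly on $S$.

In particular, for large $R$, (15) applies wherever $\nu\ge-\delta$.

Where $\nu\le0$, we use $W$ itself. By (12), for large $R$ and $|\vartheta'-\vartheta|\le C/R$,

$$
N'\big(W(\vartheta')-W(\vartheta)\big)\le-G^\top(\vartheta'-\vartheta)+\zeta\nu+C\delta|\vartheta'-\vartheta|,
$$

and $\zeta\nu\le0$. By Lemma 1(3), the bounded vector $q=(y_*,\,b_*-\frac{\bar\alpha}2y_*^\top v)$ satisfies $q^\top G\ge\gamma\,\mathbb Eg\ge\gamma\pi(\epsilon)/2$. Thus $|G|\ge a$. Taking $\vartheta'=\vartheta_+$ and using (11), we get

$$
\mathbb EW(\vartheta_+)-W(\vartheta)\le-\frac\eta{RN}\big(|G|^2-C\delta\big)\le-\frac aR.
$$

Choose a Lipschitz function $\chi$ from the unit sphere to $[0,1]$ that equals $1$ on $S\cap\{\nu\ge0\}$ and $0$ on $S\cap\{\nu\le-\delta\}$. It depends on $\delta$ but not on $\rho$. Set $U=\chi W_\rho+(1-\chi)W$.

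The increment of $U$ is the average of the increments of $W_\rho$ and $W$ with weights $\chi(\vartheta)$ and $1-\chi(\vartheta)$, plus

$$
\big(\chi(\vartheta_+)-\chi(\vartheta)\big)\,(W_\rho-W)(\vartheta_+)\le C\operatorname{Lip}(\chi)\,\rho/R.
$$

Each increment with positive weight has expectation at most $-a/R$. For small $\rho$, we conclude that $\mathbb EU(\vartheta_+)-U(\vartheta)\le-a/R$.

*Step 5: a Lyapunov function.* Let $\Psi(R\vartheta)=U(\vartheta)+K\log R$. If $\Delta\le\delta$, the drift of $U$ is at most $-a/R$, and that of $K\log R$ is at most $CK/R^2$. If $\Delta>\delta$, the drift of $U$ is at most $C\operatorname{Lip}(U)/R$, and (10) outweighs it for large $K$.

Hence there is $R_{\rm rec}\ge1+\eta D$ such that $\Psi$ has drift at most $-a/R$ outside $\mathcal C_\epsilon\cup\{|\theta|\le R_{\rm rec}\}$. Start outside this set, and let $\tau$ be its hitting time. Since $\Psi(\theta_t)\ge0$ for $t\le\tau$,

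$$
\mathbb E\sum_{t<\tau}a/R_t\le\Psi(\theta_1).
$$

By (7), the sum is infinite when $\tau=\infty$. So $\tau<\infty$ almost surely, and the Markov property gives infinitely many visits. ∎

**Proposition 1.** *Under Assumptions 1–4, $\mathbb P(\mathcal E)=1$ for every $\theta_1$ and every $\eta>0$.*

*Proof of Proposition 1.* Apply Lemma 7 with $\epsilon=\epsilon_1$. Apply Lemma 6 with $B=\max\{R_{\rm rec},R_{\rm trap}\}$ and $H=D\max\{k,R_{\rm trap},1/\epsilon_1\}$. A point with $\mu^+\ge H$ and $\mu^-\ge-1$ has norm at least $H/D$, so it satisfies the hypothesis of Lemma 5.

Thus $\mathcal E$ has probability at least $p/2$ from every point of the set in Lemma 7. The event $\mathcal E$ is invariant under time shifts. So almost surely $\mathbb P(\mathcal E\mid\theta_1,\dots,\theta_t)\ge p/2$ for infinitely many $t$. By Lévy's zero–one law, this conditional probability converges to $\mathbf 1_{\mathcal E}$, which must therefore equal $1$. ∎

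### 4.3 Guarantees for logistic SGD

**Theorem 1.** *Suppose Assumptions 1–4 hold. For every $\theta_1$ and every $\eta>0$, Algorithm 1 with $\beta=1$ satisfies*

$$
\frac{\theta_t}{\log t}\longrightarrow\hat\theta\qquad\text{almost surely.}
$$

*Proof of Theorem 1.* We argue along a path in $\mathcal E$. By Lemma 3, the distance moved by positive agents tends to zero, and $u^\top z_t\ge1/2$ for large $t$. Hence $\Lambda_T\le2|u|R_T+O(1)$. Summing (6) with $\theta'=0$, and using (5) with $x=\log T$, gives

$$
R_T^2\le R_1^2+(2\log T+\eta D^2)\Lambda_T+2\eta.
$$

Therefore, for large $t$,

$$
R_t\le5|u|\log t,\qquad\Lambda_t=O(\log t),\qquad\mu(\theta_t)\ge-o(\log t).\tag{16}
$$

Fix $\epsilon\in(0,1/2)$. We first show that $\theta_t/\log t$ is nearly feasible in most rounds. Let

$$
\mathcal B=\Big\{t:\ \min_{\omega\in\Omega}\ell\,\theta_t^\top\bar A<(1-2\epsilon)\log t\Big\},
$$

and let $\mathbb E_t$ denote expectation given the rounds before $t$. For large $t\in\mathcal B$, Lemma 2 and Lemma 1(1) show that $m_t\le(1-\epsilon)\log t$ with conditional probability at least $\pi(\epsilon/(5|u|))$. So by (5),

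$$
\mathbb E_tg_t\ge\tfrac12\,\pi\big(\epsilon/(5|u|)\big)\,t^{\epsilon-1}.
$$

Since $e^{-g}\le1-g/2$ on $[0,1]$, the process $\exp\sum_{t\le T}(\frac12\mathbb E_tg_t-g_t)$ is a nonnegative supermartingale, and so it is almost surely bounded. With (16), this gives $\sum_{t\in\mathcal B,\,t\le T}t^{\epsilon-1}=O(\log T)$. Summing over dyadic blocks yields

$$
\sum_{t\in\mathcal B}\frac{\log t}t<\infty.\tag{17}
$$

Put $w=\hat\theta+2\epsilon u$ and $e_t=\theta_t-w\log t$. For large $t\notin\mathcal B$, the point $\theta_t/\log t+2\epsilon u$ is feasible for (3) with $\xi=0$. Optimality of $\hat\theta$ then gives $\hat\theta^\top(\theta_t/\log t+2\epsilon u-\hat\theta)\ge0$. Together with (16), this shows that for all large $t$,

$$
-w^\top e_t\le C\,(\epsilon+\mathbf 1_{t\in\mathcal B})\log t,\tag{18}
$$

with $C$ independent of $\epsilon$.

Now apply (6) with $\theta'=w\log t$, for large $t$. A truthful agent has $w^\top z_t\ge1+2\epsilon$, so by (5) the last term of (6) is at most $Ct^{-1-2\epsilon}$. A manipulating agent has $m_t=0$, and $w^\top z_t\ge\mu(w)-o(1)\ge\epsilon$ by Lemma 1(2). For such an agent the last term is negative. In both cases,

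$$
|\theta_{t+1}-w\log t|^2\le|e_t|^2+Ct^{-1-2\epsilon},\qquad w^\top z_t\ge0.
$$

With $h_t=\log(1+1/t)\le1/t$, we obtain

$$
\begin{aligned}
|e_{t+1}|^2&=|\theta_{t+1}-w\log t|^2-2h_t\,w^\top(e_t+\eta g_tz_t)+h_t^2|w|^2\\
&\le|e_t|^2+Ct^{-1-2\epsilon}+C(\epsilon+\mathbf 1_{t\in\mathcal B})\frac{\log t}t,
\end{aligned}
$$

where the inequality uses (18). By (17), $|e_T|^2\le C\epsilon\log^2T+O(1)$. Hence $\limsup_T|\theta_T/\log T-\hat\theta|\le C\sqrt\epsilon$. Letting $\epsilon\to0$ completes the proof. ∎

**Theorem 2.** *In the setting of Theorem 1, the following hold almost surely.*

1. *All but finitely many errors are manipulations by negative agents.*
2. *The sequence $\eta M_T/(2\log T)$ is bounded, and all its limit points lie in $\partial V(0)$.*
3. *If $\mu(\theta^{\rm svm})>0$, there are finitely many errors. If $\mu(\theta^{\rm svm})<0$, then $M_T=\Theta(\log T)$.*
4. *If $\alpha\|\hat y\|_*>1$ for every negative type, then*

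$$
\frac{M_T}{\log T}\longrightarrow\frac2\eta\big(|\hat\theta|^2-\hat b\big).
$$

*Proof of Theorem 2.* By Theorem 1, eventually $\ell\,\theta_t^\top\bar A>0$ on all of $\Omega$. From then on, positive agents are accepted without moving, and truthful negative agents are rejected. This proves part 1.

For part 2, every error has $g_t\ge1/2$, so $M_T=O(\log T)$ by (16). Let $\Gamma_T$ be the sum of $\eta g_t$ over the truthful rounds $t\le T$. Theorem 1 gives

$$
\sum_{t\le T}\eta g_t\,\hat\theta^\top z_t=\hat\theta^\top(\theta_{T+1}-\theta_1)=\big(|\hat\theta|^2+o(1)\big)\log T,
$$

and also $m_t=(\hat\theta^\top z_t+o(1))\log t$.

Manipulations have $m_t=0$, so they satisfy $\hat\theta^\top z_t=o(1)$ and contribute $o(\log T)$ to this sum. Truthful rounds have $\hat\theta^\top z_t\ge1$. For any $\epsilon>0$, those with $\hat\theta^\top z_t>1+\epsilon$ eventually have $g_t\le t^{-1-\epsilon/2}$, and so contribute $O(1)$. It follows that $\Gamma_T/\log T\to|\hat\theta|^2$.

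Now fix $\xi\in\mathbb R$. Truthful rounds have $(\theta^\xi)^\top z_t\ge1$. Manipulations by negative agents have $g_t=1/2$ and, by Lemma 1(2), $(\theta^\xi)^\top z_t\ge\xi$. By part 1,

$$
(\theta^\xi)^\top\theta_{T+1}\ge\Gamma_T+\xi\,\eta M_T/2-O(1).
$$

So any limit point $\lambda$ of $\eta M_T/(2\log T)$ satisfies $\hat\theta^\top\theta^\xi\ge|\hat\theta|^2+\xi\lambda$. By convexity of $\frac12|\cdot|^2$,

$$
V(\xi)\ge V(0)+\hat\theta^\top(\theta^\xi-\hat\theta)\ge V(0)+\xi\lambda.
$$

This proves part 2.

For part 3, suppose $\mu(\theta^{\rm svm})>0$. Then $\hat\theta=\theta^{\rm svm}$, so $\mu(\theta_t)>0$ eventually and errors stop. Suppose instead that $\mu(\theta^{\rm svm})<0$. Uniqueness of the ordinary SVM gives $V(\xi)=\frac12|\theta^{\rm svm}|^2<V(0)$ for $\xi=\mu(\theta^{\rm svm})$. Hence $\partial V(0)$ is a compact subset of $(0,\infty)$, and part 2 applies.

For part 4, the unit margin constraints of the negative types are uniformly slack at $\hat\theta$. So $(1+\xi)\hat\theta-(0,\xi)$ is feasible for (3) for all small $\xi$ of either sign. This gives $V(\xi)\le V(0)+\xi(|\hat\theta|^2-\hat b)+O(\xi^2)$, and hence $\partial V(0)=\{|\hat\theta|^2-\hat b\}$. ∎

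**Example 1.** Let $d=1$, with positive agents at $1$, negative agents at $-1$, and $\alpha=3/2$. Here $1/c<d_*<2/c$. The ordinary SVM is $(1,0)$, and every negative agent manipulates against it. The incentive-constrained SVM is $(2,-1)$. Its threshold $1/2$ is exactly the farthest point a negative agent is willing to reach. Logistic SGD converges to this threshold without knowing $\alpha$, and $M_T\sim(12/\eta)\log T$ almost surely.

**Remark 1.** Dividing the features by $\sqrt\beta$ turns (4) into the case $\beta=1$ with step size $\beta\eta$. So Theorem 1 holds for every $\beta>0$, with objective $\frac12(|y|^2+b^2/\beta)$ in (3).

For Euclidean costs and a common $\alpha$, feasibility at $\xi=0$ implies $2d_*|y|\ge1+\max\{1,\alpha|y|\}$. It follows that the unique feasible point minimizing $|y|$ is

$$
\frac{\big(y_*,\ b_*-(\alpha-d_*)_+\big)}{\min\{d_*,\ 2d_*-\alpha\}}.
$$

The limit in Theorem 1 tends to this point as $\beta\to\infty$. It is the maximum margin classifier of the true features, moved by the least amount that removes every strict incentive to manipulate.

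### 4.4 Guarantees for arbitrary sequences

We now drop Assumption 3 and allow each type to be chosen after the classifier is announced. Suppose the norm is strictly convex, so that $v$ is continuous on the Euclidean unit sphere. Choose an $L$-Lipschitz function $\varphi$ on that sphere with

$$
|\varphi|\le\bar\alpha/2,\qquad\big|\varphi(y)-\tfrac{\bar\alpha}2y_*^\top v(y)\big|\le\gamma/2.
$$

Such a function exists for some finite $L$, because Lipschitz functions are dense in the continuous functions on the sphere. For Euclidean costs we may take $L=\bar\alpha/2$. Extend $\varphi$ by $\varphi(y)=\varphi(y/|y|)$ and $\varphi(0)=0$.

**Theorem 3.** *Suppose Assumptions 1, 2 and 4(a) hold. Let $\theta_1=0$ and $\beta\ge4D^2(L+\bar\alpha)/\gamma$, and put*

$$
Q=\frac{16}{\gamma^2}\Big(|y_*|^2+\frac{(|b_*|+\bar\alpha/2)^2}\beta\Big).
$$

*For every sequence of types, every $\eta>0$ and every $T$, Algorithm 2 satisfies*

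$$
M_T\le Q\,(D^2+\beta),
$$

*and Algorithm 1 satisfies*

$$
M_T\le2Q\,(D^2+\beta)+\frac{4Q}\eta\,(2+\log T).
$$

*Proof of Theorem 3.* We replace the linear comparator in Novikoff's argument by a nonlinear one that integrates the moving offset of Lemma 1(3). Define

$$
o(y,b)=\begin{cases}\varphi(y),&|b|\le D|y|,\\-\operatorname{sign}(b)\,\bar\alpha/2,&\text{otherwise,}\end{cases}\qquad J(y,b)=\int_0^bo(y,x)\,dx,
$$

and

$$
\Phi(y,b)=y_*^\top y+\frac{b_*b-J(y,b)}\beta.
$$

Explicitly,

$$
J(y,b)=\operatorname{sign}(b)\,\varphi(y)\min\{|b|,D|y|\}-\tfrac{\bar\alpha}2\big(|b|-D|y|\big)_+.
$$

This function is continuous, and the local Lipschitz constant of $\varphi$ at $y\neq0$ is at most $L/|y|$. Hence $J$ is $D(L+\bar\alpha)$-Lipschitz in $y$.

We claim that for every $x$ between $b_t$ and $b_{t+1}$,

$$
\ell_t\big(y_*^\top r_t+b_*-o(y_t,x)\big)\ge\gamma/2.\tag{19}
$$

For a truthful agent, this follows from Lemma 1(3). If the agent manipulates, then $y_t^\top r_t+b_t=0$, so $|b_t|\le D|y_t|$. The intercept moves in the direction $\ell_t$. Thus $o(y_t,x)$ is either $\varphi(y_t)$ or $-\ell_t\bar\alpha/2$, and Lemma 1(3) again gives (19).

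Average (19) over $x$, and then account for the change in the first argument of $J$. This gives

$$
\Phi(\theta_{t+1})-\Phi(\theta_t)\ge\eta g_t\Big(\frac\gamma2-\frac{D^2(L+\bar\alpha)}\beta\Big)\ge\frac{\gamma\eta g_t}4.
$$

Let $\Lambda=\sum_{t\le T}\eta g_t$. We have $\Phi(0)=0$ and $|J(y,b)|\le\bar\alpha|b|/2$. The Cauchy–Schwarz inequality and (4) then yield

$$
\Lambda^2\le Q\Big(|y_{T+1}|^2+\frac{b_{T+1}^2}\beta\Big)\le Q\Big(2\eta\sum_{t\le T}g_tm_t+\eta(D^2+\beta)\Lambda\Big).
$$

For Algorithm 2, we have $g_tm_t\le0$ and $M_T\le\Lambda/\eta$. This gives the first bound.

For Algorithm 1, (5) gives $2\eta\sum_{t\le T}g_tm_t\le2\Lambda\log T+2\eta$. Also $2\eta\le4\Lambda$, because $g_1=1/2$. Thus $\Lambda\le Q(2\log T+4+\eta(D^2+\beta))$, and $M_T\le2\Lambda/\eta$ gives the second bound. ∎

**Remark 2.** For Euclidean costs, take $\beta=D^2\max\{1,6\bar\alpha/\gamma\}$. The perceptron then incurs $O\big((D/\gamma)^2(1+\bar\alpha/\gamma)\big)$ mistakes and manipulations in every dimension. This is consistent with Examples 1 and 2 of Ahmadi et al. (2021), in which the perceptron cycles. Each of those examples contains oppositely labeled points at distance exactly $\alpha$, so Assumption 2 fails. Note also that Algorithm 2 updates when $m_t=0$, and hence at every manipulation.

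### 4.5 Necessity of the margin assumption

**Proposition 2.** *Suppose Assumptions 1 and 3 hold, all types have the same $\alpha=2/c$, and $d_*<1/c$. Then:*

1. *every learner using linear classifiers satisfies $\liminf_TM_T/T>0$ almost surely;*
2. *for every $\theta_1$ and $\eta$, the mistakes of Algorithm 1 with $\beta=1$ almost surely have positive lower density.*

*Proof of Proposition 2.* A nonzero point of $\mathcal C$ would separate the two classes by a gap of at least $\alpha$, giving $d_*\ge\alpha/2$. So $\mathcal C=\{0\}$. By compactness, there is $\epsilon>0$ with $\mu(\theta)<-\epsilon|\theta|$ for all $\theta\ne0$. The classifier $\theta=0$ accepts every negative agent. By Lemma 2, each round is therefore an error with conditional probability at least some $p_0>0$. The martingale law of large numbers gives part 1.

For part 2, we thus have $\sum_{t\le T}g_t\ge(p_0/2-o(1))T$. By (7), $\eta\sum_{t\le T}g_t\ell_t=b_{T+1}-b_1=O(\sqrt T)$. So negative agents carry total weight at least $(p_0/4-o(1))T$.

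A correctly classified negative agent has $m=-\theta^\top\bar A>\alpha\|y\|_*$. This implies $|\theta|\le Cm$, and so $g\le e^{-|\theta|/C}$. Choose $B$ with $e^{-B/C}\le p_0/8$. Then at least $(p_0/8-o(1))T$ of the first $T$ rounds are mistakes or have $R_t\le B$.

From a round with $R_t\le B$, Lemma 6(1) reaches a point with $\mu^+>0$ within $n_0$ rounds, with probability at least $p$. At that point $\mu^-(\theta)<-\epsilon|\theta|$, so the next agent is misclassified with probability at least $\pi(\epsilon)$. Apply the martingale law of large numbers to each residue class modulo $n_0+1$. It shows that the number of mistakes up to time $T$ is at least

$$
\frac{p\,\pi(\epsilon)}{n_0+1}\,\big|\{t\le T:R_t\le B\}\big|-o(T).
$$

Combining the two bounds proves part 2. ∎

## 5 Conclusion

For i.i.d. agents with a common cost, and under Assumptions 1 and 4, the value $d_*=1/c$ separates two behaviors of ordinary logistic training. Above it, training converges in direction to the incentive-constrained SVM, and the shadow price of that constraint governs the number of manipulations. Below it, training makes mistakes at a linear rate.

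We have not treated the boundary case $d_*=1/c$, agents with different norms, or norms that are not strictly convex when the features have no density. It also remains open to bound the initial transient for $\beta=1$, and to determine whether nonlinear models have an analogous incentive-constrained limit.
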